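# Instance-Optimal Robust Universal Inference in Smooth Families and Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust universal inference builds a confidence set for the projection of a distribution onto a misspecified model by comparing every candidate with one pilot estimate. We show that, whatever the pilot, the resulting interval for a functional can have length of order $n^{-1/4}$ where $n^{-1/2}$ is attainable. We propose to compare each candidate with its own nonnegative combination of rivals, fitted by least squares. For Kullback–Leibler and density power projections, the new set is valid in finite samples under every distribution. Up to a constant factor in the sample size, it is also as small as any valid set, for all functionals at once and at each individual distribution. We prove this when the sampling distribution dominates the model, and the model is either a compact subset of a smooth identifiable family with bounded loss derivatives or a finite mixture with a suitable kernel. The projection may be non-unique, singular or on a boundary. For bounded analytic losses, a variant has the same property at every distribution, up to logarithmic factors and a polynomially small additive error. Finally, in the first two settings, wherever a given functional is differentiable with a Hölder remainder, a finite-sample valid refinement comes asymptotically within any prescribed factor of the length of the Wald interval.

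## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from a distribution $P^*$ that need not belong to the working model $\{P_\theta:\theta\in\Theta\}$. The target of inference is a *projection* $\tilde\theta$, which minimizes a divergence $\rho(P^*\|P_\theta)$. Usually we report a functional $\psi(\tilde\theta)$, such as a mixing weight or a causal effect.

The sandwich interval of Huber (1967) and White (1982) is justified when the projection is unique and interior and the Hessian of the risk is nonsingular. Under misspecification, these conditions depend on the unknown $P^*$. Park, Balakrishnan and Wasserman (2023) avoid them by inverting split-sample tests of relative fit. Their sets are conservative in regular problems, and they recommend them mainly for irregular ones. But in irregular problems the loss can be a power of $n$.

**Example 1.** Let $x=(x_1,x_2)\in\{-1,1\}^2$ and
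$$p_\theta(x)=\tfrac14\left(1+\tfrac14\theta_1x_1+\tfrac14\theta_2x_2\right),\qquad \theta\in[-1,1]\times\{-1,1\}.$$
Take $\rho$ to be the squared $L_2$ distance, $P^*$ to be uniform, and $\psi(\theta)=\theta_1$. The two branches of the model fit equally well, and both give $\psi=0$. Near $P^*$ the functional is four times the mean of $x_1$, so intervals of length $O(n^{-1/2})$ exist. Robust universal inference gives expected length at least of order $n^{-1/4}$ for every pilot (Proposition 2).

We ask whether one procedure can be valid everywhere and lose essentially nothing, whatever irregularity is present. There is a natural benchmark. With $\mathsf H$ the Hellinger distance, define the *oracle set*
$$\mathcal O(\epsilon)=\{\theta:\ \theta\text{ is a projection of some }Q\text{ with }\mathsf H(P^*,Q)\le\epsilon\}.$$
For small $c$, every valid confidence set must contain each point of $\mathcal O(c/\sqrt n)$ with substantial probability. This holds even for a set designed with $P^*$ in mind. Our results show that the benchmark can be attained.

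1. We construct a set $\widehat C$ that is valid for every $n$, model and distribution (Theorem 1).
2. Under a condition on the model alone, and an overlap condition on $P^*$, we have $\widehat C\subseteq\mathcal O(K/\sqrt n)$ with high probability (Theorem 2). With a constant multiple of the data, $\widehat C$ therefore matches every valid interval for every functional (Corollary 1).
3. The model condition holds for compact subsets of smooth identifiable families with bounded loss derivatives, and for a class of finite mixtures (Propositions 3 and 4). In these models, overlap holds whenever $P^*$ dominates the model.
4. For bounded analytic losses, both conditions can be dropped at the price of logarithmic factors and a polynomially small additive error (Theorem 3).
5. Under the conditions in item 2, if the functional is differentiable at $P^*$ with a Hölder remainder, a valid refinement asymptotically attains the Wald length up to a factor as close to one as desired (Theorem 4).

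The main obstacle is that the best test of a candidate combines many rivals, and these combinations form an infinite-dimensional cone. We show that the defining property of a divergence keeps this cone small enough to search at a parametric price.

### 1.1 Related Work

Universal inference is due to Wasserman, Ramdas and Balakrishnan (2020). Park et al. (2023) extend it to projections and bound the excess divergence of their sets. Dey, Martin and Williams (2024) and Takatsu and Kuchibhotla (2025) treat general risk minimizers, and the latter obtain adaptive diameter bounds under curvature conditions. Bounds on the whole set do not give optimal intervals for functionals, as Example 1 shows.

For finitely many candidates, Kim and Ramdas (2025) choose a noise-adjusted rival for each candidate and prove local minimax separation rates. Zhang, Lee and Lei (2024) use exponentially weighted rivals.

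Our test is a betting test (Waudby-Smith and Ramdas, 2024) of a hypothesis defined by linear constraints (Larsson, Ramdas and Ruf, 2025). It can be viewed as a split form of empirical likelihood (Owen, 1990). The benchmark is the modulus of continuity of Donoho and Liu (1991), localized at one distribution in the manner of Cai, Low and Xia (2013).

For mixtures we use the interpolation argument behind the moment comparisons of Wu and Yang (2020). Zhang and Volgushev (2025) find a related boundedness of likelihood ratios at finitely supported mixing distributions. Section 6 uses two further known devices: a preliminary confidence set (Berger and Boos, 1994; Chaudhuri and Zivot, 2011), and an exact yet efficient test for a bounded mean (Romano and Wolf, 2000).

Our contribution is the attainment of the pointwise benchmark without assumptions on the shape of the risk.

## 2 Background

### 2.1 Divergences and Projections

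The model has densities $p_\theta$ with respect to a measure $\lambda$. We take $\rho$ to be the density power divergence with parameter $\beta\ge0$ (Basu et al., 1998). It is the Kullback–Leibler divergence for $\beta=0$ and the squared $L_2$ distance for $\beta=1$. The associated loss, assumed finite, is
$$\ell_\theta=-\log p_\theta\quad(\beta=0),\qquad \ell_\theta=\int p_\theta^{1+\beta}d\lambda-\left(1+\tfrac1\beta\right)p_\theta^\beta\quad(\beta>0).$$
Writing $Qf=\int f\,dQ$, we have the identity
$$P_\theta(\ell_{\theta'}-\ell_\theta)=\rho(P_\theta\|P_{\theta'}).\tag{1}$$

We call $\theta$ a projection of $Q$ if $Q(\ell_\theta-\ell_{\theta'})\in[-\infty,0]$ for all $\theta'$. A confidence set is *honest* if, for every $Q$ and each projection $\theta$ of $Q$, it contains $\theta$ with $Q^n$-probability at least $1-\alpha$. Honest sets for $\psi(\theta)$ are defined in the same way.

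We normalize $\mathsf H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. By (1), $\mathcal O(1)=\Theta$. The norm and inner product of $L_2(P^*)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. All data-dependent selections are assumed measurable.

### 2.2 Robust Universal Inference

Split the data into parts $\mathcal D_0$ and $\mathcal D_1$, with sizes $n_0,n_1$ and empirical distributions $\mathbb P_0,\mathbb P_1$. Given a pilot $\hat\theta$ computed from $\mathcal D_1$, the relative fit set has the form
$$\{\theta:\ \mathbb P_0(\ell_\theta-\ell_{\hat\theta})\le t_\theta\}.\tag{2}$$
The thresholds $t_\theta\ge0$ may depend on the data.

### 2.3 Tame Classes

We call a class of functions *tame* if it is uniformly bounded, is $P$-Donsker for every $P$, and satisfies
$$\sup_{P,n}\ \sqrt n\,\mathbb E\sup_g|(\mathbb P_n-P)g|<\infty.$$
We use the following standard facts (van der Vaart and Wellner, 1996, Sections 2.7, 2.10 and 2.14; Maurer, 2016).

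- A uniformly bounded class is tame if it is Lipschitz, in supremum norm, in a bounded Euclidean parameter.
- Tameness is preserved by finite unions and by uniformly closed absolutely convex hulls.
- A Lipschitz function applied to finitely many tame classes gives a tame class.

## 3 The Benchmark and the Failure of a Single Pilot

The lower bound is Le Cam's two-point argument.

**Proposition 1.** *If $C$ is honest and $\theta\in\mathcal O(\epsilon)$, then $\mathbb P_{P^*}(\theta\in C)\ge1-\alpha-\sqrt{2n}\,\epsilon$. If $\alpha\le1/8$ and $I$ is honest for a functional $\psi$ with values in a metric space, then*
$$\mathbb E_{P^*}\operatorname{diam}I\ \ge\ \tfrac12\operatorname{diam}\psi\!\left(\mathcal O\!\left(\tfrac1{12\sqrt n}\right)\right).$$

*Proof.* The total variation distance between $(P^*)^n$ and $Q^n$ is at most $\sqrt{2n}\,\mathsf H(P^*,Q)$, which gives the first claim. For the same reason, $I$ contains the values of $\psi$ at any two given points of $\mathcal O(1/(12\sqrt n))$ with probability at least $1-2\alpha-\sqrt2/6>1/2$. ∎

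**Proposition 2.** *In Example 1, take any pilot and any nonnegative thresholds in (2). For all large $n_0$, with probability at least $0.15$, the values of $\psi$ on that set contain an interval of length $8n_0^{-1/4}$.*

*Proof.* Let $(\bar x_1,\bar x_2)$ be the mean of $\mathcal D_0$. For $\theta_2=-\hat\theta_2$,
$$64\,\mathbb P_0(\ell_\theta-\ell_{\hat\theta})=(\theta_1-4\bar x_1)^2-(\hat\theta_1-4\bar x_1)^2+16\,\hat\theta_2\bar x_2 .$$
The pilot is independent of $\bar x_2$. Hence $\hat\theta_2\bar x_2\le-n_0^{-1/2}$ with probability tending to $\Phi(-1)>0.15$. On this event, every $\theta_1\in[-1,1]$ within $4n_0^{-1/4}$ of $4\bar x_1$ is retained. Finally, $\bar x_1\to0$ in probability. ∎

The noise in comparing the two branches hides the information about $\theta_1$. A rival on the candidate's own branch would reveal it.

## 4 Universal Inference with Combined Rivals

For each candidate, define its *cone of rivals*
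$$\mathcal H_\theta=\Big\{\sum_{j=1}^Jc_j(\ell_\theta-\ell_{\theta_j}):\ J\ge1,\ c_j\ge0,\ \theta_j\in\Theta\Big\},$$
and let $\mathcal F_\theta=\{h\in\mathcal H_\theta:\|h\|_\infty\le1\}$. The procedure has two steps.

1. On $\mathcal D_1$, choose $\hat f_\theta\in\mathcal F_\theta$ for which $\mathbb P_1(2f-f^2)$ is at least half of its supremum over $\mathcal F_\theta$.
2. On $\mathcal D_0$, form
$$\widehat C=\Big\{\theta:\ \prod_{i\in\mathcal D_0}\big(1+\tfrac14\hat f_\theta(X_i)\big)<\frac1\alpha\Big\}.\tag{3}$$

Since $2f-f^2=1-(1-f)^2$, the first step is a constrained nonnegative least squares regression of the constant $1$ on loss differences.

**Theorem 1.** *The set $\widehat C$ is honest for every model and sample size.*

*Proof.* Let $\theta$ be a projection of $Q$. Then $Qf\le0$ for all $f\in\mathcal F_\theta$. Given $\mathcal D_1$, the product in (3) is nonnegative and has mean at most one. Apply Markov's inequality. ∎

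No moment condition is needed. With unbounded losses, however, $\mathcal F_\theta$ may contain only zero, and then $\widehat C=\Theta$.

## 5 Size of the Confidence Set

### 5.1 Instance Optimality

Let $\mathcal G$ be a uniformly closed, absolutely convex class of functions bounded by one. Write $\|h\|_{\mathcal G}=\inf\{t>0:h\in t\mathcal G\}$, so that $\|h\|_\infty\le\|h\|_{\mathcal G}$.

**Assumption 1 (model).** There are a tame class $\mathcal G$ of this kind and a constant $A_0\ge1$ such that $\|h\|_{\mathcal G}\le A_0\,P_\theta|h|$ for all $\theta$ and all $h\in\mathcal H_\theta$.

**Assumption 2 (overlap).** There is $M\ge1$ such that $P_\theta(S)\le MP^*(S)+1/(2A_0)$ for all $\theta$ and all events $S$.

Suppose that the model is totally bounded in total variation. Then Assumption 2 holds whenever $P_\theta\ll P^*$ for all $\theta$. To see this, take a finite $1/(4A_0)$-net $\{P_j\}$ and choose $M$ with $P_j(dP_j/dP^*>M)\le1/(4A_0)$ for every $j$.

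Neither assumption refers to the projection of $P^*$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $K$, depending only on the model and $M$, such that for all sample sizes and all $\alpha,\delta\in(0,1)$,*
$$\mathbb P_{P^*}\left\{\widehat C\subseteq\mathcal O\!\left(K\sqrt{\frac{\log(e/(\alpha\delta))}{\min(n_0,n_1)}}\right)\right\}\ge1-\delta .$$

The proof is in Appendix A. The bound is uniform over distributions with a common $M$, so it includes sequences that drift toward a singularity. Combining it with Proposition 1 gives the following comparison.

**Corollary 1.** *Under Assumptions 1 and 2, let $\alpha\le1/8$, and compute $\widehat C$ from two parts of size at least $144K^2\log(e/(\alpha\delta))\,n$. With probability at least $1-\delta$, simultaneously for all functionals $\psi$,*
$$\operatorname{diam}\psi(\widehat C)\le2\inf_I\mathbb E_{P^*}\operatorname{diam}I .$$
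*The infimum is over all honest sets for $\psi$ based on $n$ observations.*

The competitor $I$ may be tailored to both $\psi$ and $P^*$. The set $\widehat C$ uses neither, and no rate of convergence has to be known.

### 5.2 Smooth Families and Finite Mixtures

The next lemma is where (1) enters. It splits an element of the cone into a linear part and a remainder controlled by a second moment, much as in the Lévy–Khintchine formula.

**Lemma 1.** *Let $\Theta$ lie in a space with norm $|\cdot|$, and let $T_\theta$ be the convex cone generated by $\Theta-\theta$. Suppose that there are a tame $\mathcal G$, linear maps $D_\theta$ and a constant $C$ such that, for all $\theta,\theta'\in\Theta$ and $a\in T_\theta$:*

- *(a) $\|D_\theta a\|_{\mathcal G}\le C|a|$ and $\|\ell_{\theta'}-\ell_\theta-D_\theta(\theta'-\theta)\|_{\mathcal G}\le C|\theta'-\theta|^2$;*
- *(b) $|\theta'-\theta|^2\le C\rho(P_\theta\|P_{\theta'})$;*
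- *(c) $|a|\le C\,P_\theta|D_\theta a|$.*

*Then Assumption 1 holds.*

*Proof.* Let $h=\sum_jc_j(\ell_\theta-\ell_{\theta_j})$ and $a=\sum_jc_j(\theta_j-\theta)$. Put $e=h+D_\theta a$. By (a), (b) and (1),
$$\|e\|_{\mathcal G}\le C\sum_jc_j|\theta_j-\theta|^2\le C^2\sum_jc_j\rho(P_\theta\|P_{\theta_j})=-C^2P_\theta h\le C^2P_\theta|h| .$$
Then (c) gives $|a|\le C(1+C^2)P_\theta|h|$. Finally, $\|h\|_{\mathcal G}\le C|a|+\|e\|_{\mathcal G}$. ∎

**Proposition 3 (smooth families).** *Let $\ell_\theta$ be defined on a bounded convex set $U\subset\mathbb R^d$, with its first three derivatives in $\theta$ bounded uniformly in $(\theta,x)$. Let $\Theta\subseteq U$ be any compact set. Suppose that for some $c>0$, all $\theta,\theta'\in\Theta$ and all $a\in\mathbb R^d$,*
$$\rho(P_\theta\|P_{\theta'})\ge c|\theta-\theta'|^2,\qquad P_\theta|a^\top\nabla\ell_\theta|\ge c|a| .$$
*Then Assumption 1 holds.*

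*Proof.* Take $D_\theta a=a^\top\nabla\ell_\theta$. Let $\mathcal G$ be the closed absolutely convex hull of the rescaled first and second partial derivatives of the loss. This class is tame. Taylor's formula with integral remainder gives (a), and (b) and (c) are the hypotheses. ∎

These hypotheses express identifiability and nonsingular information under the model's own distributions. The set $\Theta$ may have corners, cusps or several components.

The proposition covers Example 1, where $\psi(\widehat C)$ therefore has diameter $O_P(n^{-1/2})$. For $\beta>0$ it also covers every compact set of nondegenerate Gaussian distributions. This includes compact versions of the location–scale and causal models of Park et al. (2023).

Mixtures need a different argument, because their Fisher information degenerates.

**Proposition 4 (finite mixtures).** *Let $\kappa_\mu$ be strictly positive densities indexed by a closed cube in $\mathbb R^q$. Let the model consist of their mixtures with at most $k$ components, and put $s=2k+q+1$. Suppose that:*

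- *(i) the derivatives of $\kappa_\mu(x)$ in $\mu$, of orders $0$ to $s+1$, are bounded in absolute value by a bounded integrable function $\bar\kappa(x)$;*
- *(ii) every polynomial of degree at most $2k$ is a limit in $C^s$ of functions $\mu\mapsto\int w\kappa_\mu\,d\lambda$ with $w$ bounded;*
- *(iii) either $\beta=1$, or $\kappa_\mu(x)$ is bounded away from zero.*

*Then Assumption 1 holds.*

For $\beta=1$ this covers Gaussian location, Poisson and geometric mixtures, with component parameters in a cube interior to their range. In the first two cases, (ii) follows by truncating a polynomial unbiased estimator. For the geometric kernel $\mu(1-\mu)^x$, finitely supported $w$ produce $\mu$ times any polynomial, and such functions are dense in $C^s$. The geometric mixture under $L_2$ loss is the motivating example of Park et al. (2023).

### 5.3 Analytic Models

To dispense with Assumptions 1 and 2, we cap the total weight of the rivals. Fix $\Lambda>0$, and let $\widehat C^\Lambda$ be the set (3) computed with
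$$\mathcal F_\theta^\Lambda=\Big\{t\min(h,1):\ t\in[0,1],\ h=\sum_jc_j(\ell_\theta-\ell_{\theta_j})\ge-1,\ c_j\ge0,\ \sum_jc_j\le\Lambda\Big\}$$
in place of $\mathcal F_\theta$. The proof of Theorem 1 shows that $\widehat C^\Lambda$ is honest.

**Theorem 3.** *Let $\Theta$ be a compact metric space, and let the losses be bounded and continuous in $\theta$ in supremum norm. Suppose that every $\ell_\theta$ is within $1/(n\Lambda)$, in supremum norm, of one linear space of dimension $D\ge1$. Take $n_0=n_1\ge2$. For every $P^*$, with probability at least $1-\delta$, each $\theta\in\widehat C^\Lambda$ satisfies $\rho(P_\theta\|P_{\theta'})\le1/\Lambda$ for some*
$$\theta'\in\mathcal O\!\left(K\sqrt{\frac{D\log n+\log(1/(\alpha\delta))}{n}}\right).$$
*Here $K$ is a universal constant.*

Suppose that $\Theta\subset\mathbb R^d$ is compact, and that $\theta\mapsto\ell_\theta(x)$ extends holomorphically to a fixed complex neighborhood of $\Theta$, with a bound uniform in $x$. Cover $\Theta$ by finitely many small polydiscs. On each, Taylor polynomials of degree $O(\log(n\Lambda))$ achieve the required accuracy. Their coefficients span a space of dimension $O(\log^d(n\Lambda))$.

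Taking $\Lambda=n^b$, for any fixed $b>0$, gives the radius $O\big(\sqrt{\log^{d+1}n/n}\big)$ and the additive error $n^{-b}$. No identifiability is needed.

## 6 Matching the Wald Interval

We now fix a bounded real functional $\psi$ and sharpen the constant wherever $\psi$ is differentiable.

**Assumption 3 (differentiability at $P^*$).** There are $\psi_0\in\mathbb R$, $\gamma\in(0,1]$ and a bounded function $\varphi$, with $P^*\varphi=0$ and $\sigma=\|\varphi\|>0$, such that
$$\psi(\theta)=\psi_0+\langle\varphi,u\rangle+O(\|u\|^{1+\gamma}).$$
The expansion holds uniformly over distributions $Q=(1+u)P^*$ with $\|u\|_\infty$ small, and over projections $\theta$ of $Q$.

In the setting of Proposition 3, suppose that the projection is unique and interior, the Hessian $J$ of the risk is nonsingular, and $\psi$ is $C^2$. Expanding $Q\nabla\ell_\theta=0$ gives Assumption 3 with $\varphi=-\nabla\psi^\top J^{-1}\nabla\ell_{\tilde\theta}$. Then $\sigma^2$ is the sandwich variance. The assumption is weaker than these classical conditions: it holds in Example 1 with $\varphi(x)=4x_1$.

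We need an exact test for a bounded mean. Let $z_a$ be the upper $a$-quantile of the standard normal distribution. Put
$$\eta=n_0^{-1/8},\qquad\xi=2e^{-(n_0-1)\eta^4/8}+\frac1{\eta\sqrt{n_0}} .$$
Given a bounded $h\ne0$, rescale it so that $\|h\|_\infty=1$, and let $\hat v$ be its sample standard deviation on $\mathcal D_0$. For $a<1/2$, the *mean test at level $a$* rejects when
$$\xi<a,\qquad\hat v\ge\eta+\eta^2,\qquad\text{and}\qquad\sqrt{n_0}\,\mathbb P_0h>z_{a-\xi}(\hat v+\eta^2).\tag{4}$$
It never rejects $h=0$.

Fix $\epsilon\in(0,1/2)$ and take $n_1=\lfloor\epsilon n\rfloor$. The refined procedure is as follows.

1. Let $\hat r(\theta)=\sup\{\mathbb P_1h:h\in\mathcal H_\theta,\ \mathbb P_1h^2\le1\}$. Choose $\theta^+$ to maximize $\psi$ over $\{\hat r\le n^{-1/4}\}$. Choose $\hat g$ to attain the supremum defining $\hat r(\theta^+)$.
2. For each $\theta$ and each sign $\omega\in\{-1,1\}$, choose $\hat h_{\theta,\omega}$ to maximize $\mathbb P_1h$ over
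$$\{h\in\mathcal H_\theta:\ \mathbb P_1(h-\omega\hat g)^2\le1/\log^2n\}.$$
If this set is empty, take $\hat h_{\theta,\omega}=0$.
3. Compute $\widehat C$ at level $\epsilon\alpha$. Remove each $\theta$ for which the mean test at level $(1-\epsilon)\alpha/2$ rejects $\hat h_{\theta,1}$ or $\hat h_{\theta,-1}$. Let $\widehat I$ be the image of the remaining set under $\psi$.

Each maximization need only be accurate to within $1/n$. The procedure uses no derivatives of the loss or of $\psi$.

**Theorem 4.** *Suppose that Assumption 1 holds and that every distribution has a projection. Then $\widehat I$ is honest for $\psi$ whenever $n_0,n_1\ge2$, and $\widehat I\subseteq\psi(\widehat C)$. If Assumptions 2 and 3 also hold, then*
$$\sup_{t\in\widehat I}\big|t-\psi_0-\mathbb P_0\varphi\big|\le\frac{z_{(1-\epsilon)\alpha/2}\,\sigma+o_P(1)}{\sqrt{(1-\epsilon)n}} .$$

As $\epsilon\downarrow0$, the ratio of this bound to the Wald half-width $z_{\alpha/2}\sigma/\sqrt n$ tends to one. Where Assumption 3 fails, coverage remains exact, and Theorem 2 still applies under Assumption 2. The proof is in Appendix B.

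## 7 Discussion

In the models of Section 5.2, the statistician need not decide in advance whether a problem is regular. One procedure has finite-sample coverage, attains the pointwise benchmark whenever $P^*$ dominates the model, and nearly attains the Wald length for smooth functionals.

The results have limits. The constant in Theorem 2 depends on the model and may be large. Assumption 1 fails if the closed cone of rivals contains an infinite-dimensional linear space, as happens for a signal of unknown frequency and sign. For analytic models of this kind we prove only Theorem 3. The size results require bounded loss differences, and they do not cover Hellinger or total variation projections.

We have also not addressed computation. Restricting the rivals to a grid preserves validity, but its effect on size requires further analysis.

## A Proofs from Section 5

Throughout, $S(f)=P^*(2f-f^2)$.

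### A.1 Two Lemmas

**Lemma 2.** *Let $\mathcal F$ be $\mathcal F_\theta$ or $\mathcal F^\Lambda_\theta$, and let $s^2\ge80\log(1/\alpha)/n_0$. Suppose that for $j=0,1$ and all $f\in\mathcal F$,*
$$\max\big\{|(\mathbb P_j-P^*)f|,\ |(\mathbb P_j-P^*)f^2|\big\}\le\frac{\|f\|^2+s^2}{50}.\tag{5}$$
*If some $f_0\in\mathcal F$ has $S(f_0)\ge s^2$, then $\theta$ is excluded from (3).*

*Proof.* The function $f_1=f_0/2$ lies in $\mathcal F$, and $S(f_1)=S(f_0)/2+\|f_1\|^2$. By (5), $\mathbb P_1(2f_1-f_1^2)\ge0.44s^2$. The selected function $f=\hat f_\theta$ therefore has $\mathbb P_1(2f-f^2)\ge0.22s^2$.

Write $a=(\|f\|^2+s^2)/50$. Then $2P^*f\ge0.22s^2+\|f\|^2-3a$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/4$,
$$8\,\mathbb P_0\log(1+f/4)\ge2\mathbb P_0f-\tfrac12\mathbb P_0f^2\ge0.22s^2+\tfrac12\|f\|^2-5.5a\ge0.11s^2 .$$
So the logarithm of the product in (3) is at least $n_0s^2/80\ge\log(1/\alpha)$. ∎

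Now let Assumptions 1 and 2 hold. Integrating tail probabilities gives $P_\theta|h|\le MP^*|h|+\|h\|_\infty/(2A_0)$. With $A=2A_0M$, it follows that
$$\|h\|_{\mathcal G}\le A\|h\|\qquad\text{for all }\theta\text{ and }h\in\mathcal H_\theta.\tag{6}$$
Let $\Pi_\theta$ be the metric projection onto the closure of $\mathcal H_\theta$ in $L_2(P^*)$, and define
$$r(\theta)=\sup\{P^*h:h\in\mathcal H_\theta,\ \|h\|\le1\}=\|\Pi_\theta1\| .$$

**Lemma 3.** *Let $v$ be bounded and $g=\Pi_\theta(1+v)$. Then*
$$\|g\|\le r(\theta)+\|v\|,\qquad|g|\le A\|g\|\ \text{ a.s.},\qquad\langle g,1+v-g\rangle=0 .$$
*If $1+v-g>0$ almost surely, then $\theta$ is a projection of the distribution proportional to $(1+v-g)P^*$.*

*Proof.* The map $\Pi_\theta$ is a contraction, which gives the first bound. The second follows from (6) along an almost surely convergent sequence in $\mathcal H_\theta$. The residual of a projection onto a closed convex cone is orthogonal to the projection and has nonpositive inner product with the cone. In particular, $\langle1+v-g,\ell_\theta-\ell_{\theta'}\rangle\le0$ for every $\theta'$. ∎

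### A.2 Proof of Theorem 2

The class consisting of the functions in $\mathcal G$ and their squares is tame. By the bounded differences inequality, with probability at least $1-\delta$, both $\mathbb P_0$ and $\mathbb P_1$ are within
$$\tau=\frac{\Gamma+\sqrt{2\log(2/\delta)}}{\sqrt{\min(n_0,n_1)}}$$
of $P^*$, uniformly over this class. Here $\Gamma$ depends only on $\mathcal G$. On this event, (6) gives, for all $\theta$ and $h\in\mathcal H_\theta$,
$$|(\mathbb P_j-P^*)h|\le A\tau\|h\|,\qquad|(\mathbb P_j-P^*)h^2|\le A^2\tau\|h\|^2.\tag{7}$$

Let $s=\max\{25A\tau,\sqrt{80\log(1/\alpha)/n_0}\}$. It suffices to show that $\widehat C\subseteq\mathcal O(2As)$. This is trivial if $2As>1$, so assume that $s\le1/(2A)$. Then $A\tau\le s/25$ and $A^2\tau\le1/50$, and (7) implies (5).

Suppose that $r(\theta)>s$. Then some $h\in\mathcal H_\theta$ has $\|h\|=s$ and $P^*h\ge s^2$. This function lies in $\mathcal F_\theta$ by (6), and $S(h)\ge s^2$. Lemma 2 excludes $\theta$. We have shown that
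$$r(\theta)\le s\qquad\text{for all }\theta\in\widehat C.\tag{8}$$

For $\theta\in\widehat C$, apply Lemma 3 with $v=0$, and write $r=r(\theta)$. We have $|g|\le1/2$ and $P^*g=\|g\|^2=r^2\le1/4$. Thus $\theta$ is a projection of $Q=(1-g)P^*/(1-r^2)$, and
$$\mathsf H^2(P^*,Q)\le\tfrac12\chi^2(Q\|P^*)=\frac{r^2}{2(1-r^2)}\le s^2 .\qquad∎$$

### A.3 Proof of Proposition 4

We identify $\theta$ with the mixing measure and verify Lemma 1 for the norm
$$|a|=\sup\Big\{\Big|\int F\,da\Big|:\ \|F\|_{C^s}\le1\Big\}.$$
Every $a\in T_\theta$ has total mass zero and is nonnegative away from the at most $k$ atoms of $\theta$. Put
$$f_a=\int\kappa_\mu\,da(\mu),\qquad b=(1+\beta)p_\theta^{\beta-1},\qquad D_\theta a=P_\theta(bf_a)-bf_a .$$
Then $\int f_a\,d\lambda=0$ and $|f_a|\le|a|\bar\kappa$. By (i) and (iii), $b$ is bounded above and away from zero. If $\beta\ne1$, then $\lambda$ is finite. Constants below do not depend on $\theta$ or $a$.

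**Step 1: moments control the norm.** Let $m(a)$ be the largest of the numbers $|\int\mu^j\,da|$ over multi-indices $j$ of degree at most $2k$. We claim that
$$|a|\le C_1m(a)\qquad\text{for }a\in T_\theta.\tag{9}$$

First let $a$ be a signed measure on a fixed bounded interval, nonnegative away from $t_1,\dots,t_k$. For $F\in C^{2k}$, let $\pi$ be its Hermite interpolant at the nodes $t_1,t_1,\dots,t_k,t_k$. By Newton's formula, the coefficients of $\pi$ are at most $C\|F\|_{C^{2k}}$, uniformly in the nodes. Moreover,
$$|F-\pi|\le\|F^{(2k)}\|_\infty W,\qquad W(t)=\prod_i(t-t_i)^2 .$$
Both $F-\pi$ and $W$ vanish at the nodes, and $a\ge0$ elsewhere. Hence $|\int(F-\pi)\,da|\le\|F^{(2k)}\|_\infty\int W\,da$. It follows that $|\int F\,da|\le C\|F\|_{C^{2k}}m(a)$.

In dimension $q$, apply this bound to the one-dimensional projections of $a$. We obtain
$$\Big|\int e^{i\zeta\cdot\mu}\,da(\mu)\Big|\le C(1+|\zeta|)^{2k}m(a)\qquad\text{for all }\zeta\in\mathbb R^q .$$
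A function with $\|F\|_{C^s}\le1$ on the cube has a compactly supported extension whose Fourier transform is at most $C(1+|\zeta|)^{-s}$. Since $s-2k>q$, Fourier inversion gives (9).

**Step 2: condition (c).** Let $\eta_0=1/(4C_1)$. By (ii), there are finitely many bounded functions $w$ such that
$$m(a)\le\max_w\Big|\int wf_a\,d\lambda\Big|+\eta_0|a| .$$
Let $B=\{x:\inf_\mu\kappa_\mu(x)\ge1/L\}$. This set has finite measure and increases to the sample space as $L\to\infty$. Choose $L$ so that $\lambda(B)>0$ and $2\|w\|_\infty\int_{B^c}\bar\kappa\,d\lambda\le\eta_0$ for each $w$.

Let $\bar w$ be the average of $w$ over $B$ with weight $1/b$. We may subtract $\bar w$ from $w$, because $f_a$ integrates to zero. On $B$, substitute $f_a=(P_\theta(bf_a)-D_\theta a)/b$. The term containing the constant $P_\theta(bf_a)$ vanishes by the choice of $\bar w$. Since $bp_\theta\ge L^{-\beta}$ on $B$,
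$$\Big|\int wf_a\,d\lambda\Big|\le\Big|\int_B(w-\bar w)\frac{D_\theta a}{b}\,d\lambda\Big|+\eta_0|a|\le2\|w\|_\infty L^\beta P_\theta|D_\theta a|+\eta_0|a| .$$
Together with (9), this gives $|a|\le CP_\theta|D_\theta a|+|a|/2$, which proves (c).

**Step 3: condition (b).** Take $a=\theta'-\theta$, so that $f_a=p_{\theta'}-p_\theta$. By (c) and Cauchy–Schwarz, $|a|\le C\|f_a\|_{L_2(\lambda)}$. The divergence $\rho$ integrates a Bregman divergence whose generator has second derivative $(1+\beta)p^{\beta-1}$. This is bounded away from zero on the range of the densities, so $\rho(P_\theta\|P_{\theta'})\ge c\|f_a\|^2_{L_2(\lambda)}$.

**Step 4: condition (a).** By the Hahn–Banach and Riesz theorems, $\int F\,da=\sum_{|j|\le s}\int\partial^jF\,d\nu_j$ for signed measures whose total variations sum to $|a|$. Thus $f_a/|a|$ lies in the closed absolutely convex hull of $\{\partial_\mu^j\kappa_\mu:|j|\le s\}$. This hull is tame by (i), and it also contains the model densities.

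For $a=\theta'-\theta$, Taylor's formula gives
$$\ell_{\theta'}-\ell_\theta-D_\theta a=\int\Psi_1(p_\theta,p_{\theta'})f_a^2\,d\lambda-\Psi_2(p_\theta,p_{\theta'})f_a^2 .$$
Here $\Psi_1$ and $\Psi_2$ are bounded and Lipschitz on the range of the densities. When $\beta=1$, they equal $1$ and $0$. The integral is $O(|a|^2)$, and $P_\theta(bf_a)=O(|a|)$.

Let $\mathcal G$ be the rescaled closed absolutely convex hull of the functions $1$, $bf_a/|a|$ and $\Psi_2(p_\theta,p_{\theta'})f_a^2/|a|^2$. It is tame by Section 2.3, and (a) holds. ∎

### A.4 Proof of Theorem 3

**Deviations.** Let $V$ be the approximating space. Each function in $\bigcup_\theta\mathcal F^\Lambda_\theta$ is within $2/n$ of $t\operatorname{clip}(v)$ for some $t\in[0,1]$ and $v\in V$, where the clipping is to $[-1,1]$. These functions and their squares have $L_2(Q)$ covering numbers at most $(C/u)^{CD}$ at radius $u$, for every $Q$.

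For such a class, the ratio-type bound from Talagrand's inequality and peeling (Giné and Koltchinskii, 2006) gives, with probability at least $1-\delta$,
$$|(\mathbb P_j-P^*)f|\le C(\zeta\|f\|+\zeta^2)\quad\text{for all }f\text{ and }j=0,1,\qquad\zeta^2=\frac{D\log n+\log(1/\delta)}n .$$
The approximation adds an error of order $1/n$. Hence (5) holds for all $\theta$, with $s^2=C'(\zeta^2+\log(1/\alpha)/n)$. By Lemma 2, every $\theta\in\widehat C^\Lambda$ has $S(f)<s^2$ for all $f\in\mathcal F^\Lambda_\theta$.

**Duality.** Fix such a $\theta$. For a nonnegative measure $c$ on $\Theta$ of mass at most $\Lambda$, let $h_c=\int(\ell_\theta-\ell_{\theta'})\,dc(\theta')$. For a bounded function $w\ge0$ and a finitely supported measure $\nu\ge0$ of mass $|\nu|$, put
$$\mathcal L(c;w,\nu)=P^*(1-w)^2+2|\nu|+2(wP^*+\nu)h_c .$$
If $h_c\ge-1$ everywhere, the infimum over $(w,\nu)$ is $S(\min(h_c,1))$, attained at $w=(1-h_c)_+$ and $\nu=0$. Otherwise the infimum is $-\infty$. Approximating $h_c$ uniformly by finite sums and rescaling shows that $\sup_c\inf_{w,\nu}\mathcal L\le s^2$.

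The measures $c$ form a weakly compact convex set. The function $\mathcal L$ is affine and continuous in $c$ and convex in $(w,\nu)$. By the minimax theorem, some $(w,\nu)$ has $\sup_c\mathcal L\le2s^2$. Taking $c=0$, and then $c$ equal to a mass $\Lambda$ at $\theta'$, gives
$$P^*(1-w)^2+2|\nu|\le2s^2,\qquad(wP^*+\nu)(\ell_\theta-\ell_{\theta'})\le s^2/\Lambda\quad\text{for all }\theta' .$$

**An exact projection.** Let $R=wP^*+\nu+s^2P_\theta$, and let $Q$ be $R$ normalized. By compactness, $Q$ has a projection $\theta'$. By (1),
$$0\le R(\ell_\theta-\ell_{\theta'})\le s^2/\Lambda-s^2\rho(P_\theta\|P_{\theta'}),$$
so $\rho(P_\theta\|P_{\theta'})\le1/\Lambda$.

The $L_2$ distance between the root densities of $P^*$ and $R$ is at most $\|1-w\|+(|\nu|+s^2)^{1/2}\le2\sqrt2\,s$. Normalizing $R$ at most doubles this distance. Hence $\mathsf H(P^*,Q)\le4s$. ∎

## B Proof of Theorem 4

### B.1 Validity

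Suppose that $\|h\|_\infty=1$ and $Qh\le0$, and let $v$ be the standard deviation of $h$ under $Q$. Theorem 10 of Maurer and Pontil (2009) gives
$$\mathbb P(|\hat v-v|>\eta^2)\le2e^{-(n_0-1)\eta^4/8}.$$
Outside this event, rejection in (4) implies both $v\ge\eta$ and $\sqrt{n_0}(\mathbb P_0-Q)h>z_{a-\xi}v$.

We have $Q|h-Qh|^3\le2v^2$. When $v\ge\eta$, the Berry–Esseen theorem with constant $1/2$ bounds the probability of the last inequality by $a-\xi+1/(\eta\sqrt{n_0})$. So the mean test has level $a$.

Now condition on $\mathcal D_1$. A projection of $Q$ is subjected to three valid tests whose levels sum to $\alpha$. This proves honesty.

### B.2 Length

Rescale $\psi$ so that $\sigma=1$. Lemma 3 and Assumption 3 give the following expansion whenever $r(\theta)$ and $\|v\|_\infty$ are small:
$$\psi(\theta)-\psi_0=\langle\varphi,\,v-\Pi_\theta(1+v)\rangle+O\big((r(\theta)+\|v\|)^{1+\gamma}\big).\tag{10}$$
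Normalizing the density in Lemma 3 contributes only a quadratic error, because $P^*\varphi=0$.

Also, (7) holds with $\tau=O_P(n^{-1/2})$. Therefore $\Delta=\sup_\theta|\hat r(\theta)-r(\theta)|=O_P(n^{-1/2})$.

**Step 1: $\hat g$ estimates $-\varphi$.** Let $b=n^{-1/4}$. A projection $\theta$ of $(1+(b-\Delta)\varphi)P^*$ satisfies $P^*h\le(b-\Delta)\|h\|$ on $\mathcal H_\theta$, so $\hat r(\theta)\le b$. By Assumption 3 and the choice of $\theta^+$,
$$\psi(\theta^+)-\psi_0\ge b-O_P(b^{1+\gamma}).$$

Let $g^+=\Pi_{\theta^+}1$, so that $\|g^+\|\le b+\Delta$. By (10) with $v=0$, we have $-\langle\varphi,g^+\rangle\ge b-O_P(b^{1+\gamma})$. It follows that
$$\|g^+\|=b(1+O_P(b^\gamma)),\qquad\Big\|\frac{g^+}{\|g^+\|}+\varphi\Big\|^2=O_P(b^\gamma).$$

Since $1-g^+$ has nonpositive inner product with $\mathcal H_{\theta^+}$,
$$\langle g^+,\hat g\rangle\ge P^*\hat g\ge\|g^+\|-O_P(b^2).$$
Moreover, $\|\hat g\|\le1+O_P(b^2)$. Thus $\big\|\hat g-g^+/\|g^+\|\big\|^2=O_P(b)$, and so $\|\hat g+\varphi\|=O_P(n^{-\gamma/8})$.

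**Step 2: every remaining candidate has efficient rivals.** By (8), it is enough to work uniformly over $\{\theta:r(\theta)\le K_0/\sqrt n\}$ for an arbitrary fixed $K_0$. For such $\theta$, put $t=\psi(\theta)-\psi_0$. By (10), $t=O(n^{-1/2})$.

Let $R=n^{-1/2}\log^4n$ and $g=\Pi_\theta(1-\omega R\varphi)$. Lemma 3 and (10) give
$$\|g\|\le R+r(\theta),\qquad\omega\langle\varphi,g\rangle=-R-\omega t+O(R^{1+\gamma}).$$
Expanding the square,
$$\|g+\omega R\varphi\|^2=O(Rn^{-1/2}+R^{2+\gamma})=O(R^2/\log^4n).$$
The orthogonality relation in Lemma 3 gives
$$P^*g=\|g\|^2+\omega R\langle\varphi,g\rangle=\|g+\omega R\varphi\|^2-R^2-\omega R\langle\varphi,g\rangle\ge R\omega t-O(R^{2+\gamma}).$$
Approximating $g/R$ from within the cone, we obtain $h_{\theta,\omega}\in\mathcal H_\theta$ such that
$$\|h_{\theta,\omega}+\omega\varphi\|=O(1/\log^2n),\qquad P^*h_{\theta,\omega}\ge\omega t-o(n^{-1/2}).\tag{11}$$

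**Step 3: the procedure finds such rivals.** The following statements hold uniformly in $\theta$ and $\omega$, with probability tending to one.

By (6), $h_{\theta,\omega}-\omega\hat g\in4A\mathcal G$. Its empirical and population second moments therefore differ by $O_P(n^{-1/2})$. Step 1 and (11) then show that $h_{\theta,\omega}$ is feasible in step 2 of the procedure. Hence
$$\mathbb P_1\hat h_{\theta,\omega}\ge\mathbb P_1h_{\theta,\omega}-1/n .$$
Feasibility of $\hat h_{\theta,\omega}$ and (7) give $\|\hat h_{\theta,\omega}\|\le2$, so $\hat h_{\theta,\omega}\in2A\mathcal G$. The same comparison of second moments now gives $\|\hat h_{\theta,\omega}+\omega\varphi\|=o_P(1)$.

The class $2A\mathcal G\cup\{\pm\varphi\}$ is Donsker, and both $n_0$ and $n_1$ are proportional to $n$. Asymptotic equicontinuity on $\mathcal D_1$, together with (11), yields $P^*\hat h_{\theta,\omega}\ge\omega t-o_P(n^{-1/2})$. Asymptotic equicontinuity on $\mathcal D_0$ then yields
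$$\mathbb P_0\hat h_{\theta,\omega}\ge\omega(t-\mathbb P_0\varphi)-o_P(n^{-1/2}).$$

The sample standard deviation of $\hat h_{\theta,\omega}$ tends to one, and its supremum norm is at most $2A$. So the mean test rejects whenever $\sqrt{n_0}\,\mathbb P_0\hat h_{\theta,\omega}>z_{(1-\epsilon)\alpha/2}+o_P(1)$. A candidate that survives both signs must satisfy
$$\sqrt{n_0}\,|t-\mathbb P_0\varphi|\le z_{(1-\epsilon)\alpha/2}+o_P(1).$$
Since $n_0\ge(1-\epsilon)n$, the theorem follows. ∎

## References

- Basu, A., Harris, I., Hjort, N. and Jones, M. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*.
- Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA*.
- Cai, T., Low, M. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*
- Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *J. Econometrics*.
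- Dey, N., Martin, R. and Williams, J. (2024). Generalized universal inference on risk minimizers. arXiv:2402.00202.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*
- Huber, P. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Fifth Berkeley Symposium*.
- Kim, I. and Ramdas, A. (2025). Locally minimax optimal and dimension-agnostic discrete argmin inference. arXiv:2503.21639.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). Testing hypotheses generated by constraints. Preprint.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.*
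- Park, B., Balakrishnan, S. and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.
- Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*
- Takatsu, K. and Kuchibhotla, A. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS*.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
- Zhang, T., Lee, H. and Lei, J. (2024). Winners with confidence: discrete argmin inference with an application to model selection. Preprint.
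- Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. Preprint.
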